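# Counting the optimal circles in minimax circle location on the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many circles of finite, variable radius can minimize the largest weighted distance to $n$ points of the plane that do not all lie on one circle. For equal weights the number is $O(n^{1+\varepsilon})$ for every $\varepsilon>0$, and it can reach $n-1$. For arbitrary positive weights it is less than $2n^2$, and order $n^2$ is reached with weights arbitrarily close to equal. The local optima are also characterized and given in closed form.

## 1 Introduction

This paper concerns the set of all solutions of the minimax circle problem. A center and a finite radius are to be chosen so that the largest weighted distance from the circle to $n$ fixed points, not all on one circle, is as small as possible. We treat the unweighted case, in which the weights are equal, and the weighted case, in which they are arbitrary positive numbers.

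In roundness inspection the optimal circle serves as the reference for a measured part, so it matters how far the data determine it. Brimberg, Juel and Schöbel [4, Property 4] proved, in both cases, that each side of an optimal circle holds at least two extreme points. This condition is necessary but not sufficient, and by itself it does not show that the optimal circles are finite in number. We strengthen it as follows.

1. For arbitrary positive weights, we give a condition on the extreme points that is necessary and sufficient for local optimality (Property 1). Every local optimum is obtained from an equation of degree at most three (Corollary 1). No closed form was found for the weighted case in [4].
2. For equal weights there are $O(n^{1+\varepsilon})$ optimal circles, for every $\varepsilon>0$. Some instances have at least $n-1$ (Property 6).
3. For arbitrary positive weights there are fewer than $2n^2$ optimal circles (Property 7). For every $\delta>0$ and all large $n$, some instances with weights in $[1,1+\delta]$ have $\Omega(n^2)$ (Property 8).

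The last two statements are the main results. The growth exponent is 1 for equal weights, and becomes 2 as soon as the weights may differ. General position is not assumed. Whether the factor $n^\varepsilon$ can be removed remains open.

Most earlier work is on the unweighted case. The two-points-per-side condition is due to Rivlin [14]; see also Drezner et al. [7]. García-López et al. [9] characterized the local optima by the interlacing of inner and outer points, and Property 1 is a weighted version of their result. Nievergelt [13] gave a finite algorithm for finding all optimal circles.

The Voronoi overlay of Ebara et al. [8] leaves $O(n^2)$ candidate centers, and we know of no smaller published bound on the number of optimal ones. Agarwal and Sharir [2] find one optimal circle in $O(n^{3/2+\varepsilon})$ expected time. Our counting problem is one about intersections of curves in space, where the general bound of Guth and Zahl [10] also has exponent $3/2$. To get below it, we use the facts that one family of curves lies above the other and that the projections within each family are disjoint.

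## 2 Notation

The fixed points $A_1,\dots,A_n$ are distinct and do not all lie on one circle. Their weights are $w_j>0$.

A circle $C=(X,r)$ has center $X=(x,y)$ and radius $0<r<\infty$. With $d$ the Euclidean distance, put
$$d_j(C)=|d(X,A_j)-r|,\qquad g(C)=\max_j w_jd_j(C),\qquad g^*=\inf_C g(C).$$
A circle is optimal if $g(C)=g^*$. Straight lines are not counted. In proving upper bounds we may assume that an optimal circle exists, so that $g^*>0$.

Let $D_j(t)$ be the closed disk with center $A_j$ and radius $t/w_j$. Then $g(C)\le t$ if and only if $C$ meets all these disks, and $g(C)<t$ if and only if it meets all their interiors.

The point $A_j$ is extreme for $C$ if $w_jd_j(C)=g(C)$. It is outer, with sign $s_j=1$, if it lies outside $C$, and otherwise inner, with $s_j=-1$. If $A_j\ne X$, let $u_j$ be the unit vector from $X$ towards $A_j$, and call $X+ru_j$ the contact of $A_j$. The contacts of the outer and inner extreme points form the sets $S^+$ and $S^-$, which may overlap.

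The bisector of $A_i$ and $A_j$ is $B_{ij}$.

## 3 Locally optimal circles

The weights are arbitrary in this section.

**Property 1**
A circle $C$ is a local minimum of $g$ if and only if one of the following holds:

(a) four distinct points of $C$ belong, in cyclic order, to $S^+,S^-,S^+,S^-$;

(b) $S^+=S^-$, and this set has exactly three points.

Every local minimum is strict.

**Proof:**
Assume (a) or (b), and let $E$ index four or six extreme points, respectively, that give these contacts. There are nonzero numbers $e_j$ of sign $s_j$ with
$$\sum_{j\in E}e_j(u_j,1)=0.\tag{1}$$
In case (a) this says that two chords cross, and in case (b) we take $e_j=s_j$. The vectors $(u_j,1)$, $j\in E$, span $\mathbb R^3$.

The derivative of $w_jd_j$ at $C$ in a direction $v\in\mathbb R^3$ is $-w_js_j(u_j,1)\cdot v$. If it is nonpositive for all $j\in E$, then by (1) it is zero for all of them, and $v=0$. The largest derivative is therefore bounded below by a positive constant on the unit vectors. Thus $C$ is a strict local minimum, even when only the points of $E$ are present.

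Now assume that (a) and (b) both fail. We find distinct $P,Q\in C$ such that one closed arc between them contains $S^+$ and the other contains $S^-$.

- If one of the sets has at most one point, take a short arc that has this point, if any, as an endpoint and contains no other contact.
- If the sets are equal and larger than this, they have exactly two points. Take these.
- Otherwise, by symmetry, let $T\in S^+\setminus S^-$, and let $P,Q$ be the first points of $S^-$ in the two directions from $T$. The closed arc avoiding $T$ contains $S^-$. Its interior has no point of $S^+$, since (a) fails.

Let $f$ be a nonzero affine function that vanishes at $P$ and $Q$, with $f\ge0$ on $S^+$ and $f\le0$ on $S^-$. For small $\eta>0$, the zero set of
$$F_\eta(Z)=d(Z,X)^2-r^2-\eta f(Z)$$
is a circle $C_\eta$ near $C$ that crosses $C$ transversally at $P$ and $Q$. We check that it enters the interior of every disk $D_j=D_j(g(C))$.

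For a point that is not extreme, this follows by continuity. If an extreme point has its contact $T$ outside $\{P,Q\}$, then $F_\eta(T)$ and $F_\eta(A_j)$ have opposite signs, so $C_\eta$ meets the open segment between them. If the contact is $P$ or $Q$, or if the extreme point is $X$ itself, then $C_\eta$ crosses the boundary of $D_j$ transversally. Hence $g(C_\eta)<g(C)$. $\diamond$

Case (b) occurs for two concentric equilateral triangles whose vertices lie on the same three rays.

**Property 2**
Let $C$ be a local minimum, let $t=g(C)$, and let $E$ be as above. The vectors $N_j=(-2A_j,\,-2s_jt/w_j,\,1)$, $j\in E$, span $\mathbb R^4$.

**Proof:**
Put $r_j=d(X,A_j)=r+s_jt/w_j>0$ and $N_0=(-2X,2r,1)$. Then $N_j=N_0-2r_j(u_j,1,0)$, and (1) gives
$$\sum_{j\in E}\frac{e_j}{r_j}N_j=\Big(\sum_{j\in E}\frac{e_j}{r_j}\Big)N_0.$$
Since $e_j/r_j<e_j/r$ for each $j$ and $\sum e_j=0$, the coefficient of $N_0$ is negative. The span therefore contains $N_0$ and all the vectors $(u_j,1,0)$. $\diamond$

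**Corollary 1**
Every local minimum is determined by the points of $E$ and a root of a nonzero polynomial of degree at most three.

**Proof:**
In case (b) the circle passes through three points of the form $(w_iA_i+w_jA_j)/(w_i+w_j)$, and its center solves a linear system.

In case (a), put $h=x^2+y^2-r^2$, $\sigma=rt$ and $\theta=t^2$. Squaring $d(X,A_j)=r+s_jt/w_j$ gives
$$h-2X\cdot A_j-2s_j\sigma/w_j=\theta/w_j^2-|A_j|^2,\qquad j\in E.$$
By Property 2, these four equations determine $x,y,\sigma,h$ as affine functions of $\theta$. The remaining condition,
$$\theta(x^2+y^2-h)=\sigma^2,$$
has degree at most three in $\theta$. If it were an identity, a value of $\theta$ slightly below $t^2$ would give a nearby circle at weighted distance $\sqrt\theta<t$ from all four points. This contradicts Property 1 for these points. $\diamond$

## 4 Number of optimal circles

### 4.1 Unweighted case

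Let all weights be 1, and write $t=g^*$. Every $X$ satisfies
$$\max_j d(X,A_j)-t\ \ge\ \min_j d(X,A_j)+t.\tag{2}$$
Equality holds exactly at the optimal centers, and the common value is then the optimal radius.

Consider the nearest-point and farthest-point Voronoi diagrams. Each has $O(n)$ vertices and $O(n)$ pairwise disjoint, relatively open edges, at most one for each pair of fixed points. Rotate the plane so that no edge is vertical.

At a point $X$ of the edge for $A_i,A_j$, define the *height* to be $d(X,A_i)+t$ for a nearest edge and $d(X,A_i)-t$ for a farthest edge. By (2), where edges of the two diagrams cross, the farthest edge is at least as high. Two nonparallel edges form a *tie* if they cross with equal heights.

An optimal center that is a vertex of neither diagram has exactly two inner and two outer extreme points. By Property 1 the two chords joining their contacts cross, so the two bisectors are not parallel. It is therefore enough to count ties.

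The first step uses parameter counting and Bézout's theorem, as is usual for doubly ruled surfaces (see [10]), together with two reflections.

**Property 3**
There are no 820 nearest edges and 820 farthest edges such that each of the former ties with each of the latter.

**Proof:**
Suppose there are. In $(X,r)$-space, the height graph of a nearest edge lies on the irreducible hyperbola
$$X\in B_{ij},\qquad (r-t)^2=d(X,A_i)^2.$$
For a farthest edge, replace $r-t$ by $r+t$. Within one diagram the hyperbola determines the pair $\{A_i,A_j\}$, and hence the edge. The ties of one edge give distinct points on its hyperbola, because the edges of the other diagram are disjoint.

A surface of degree at most 20 that contains 41 points of such a hyperbola contains all of it. Since $\binom{23}{3}>41^2$, some nonzero polynomial of degree at most 20 vanishes on 41 of the nearest hyperbolas. It then vanishes on all 820 farthest ones, and one of its irreducible complex factors $F$ vanishes on at least 41 of these. Consequently $F$ vanishes on all 820 nearest hyperbolas, and then on all 820 farthest ones.

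Distinct irreducible surfaces of degree at most 20 share at most 400 irreducible curves. The nearest hyperbolas are invariant under $r\mapsto2t-r$, so the surface $F=0$ is too. Likewise it is invariant under $r\mapsto-2t-r$, and hence under $r\mapsto r+4t$. As $t>0$, it contains every vertical line that it meets. It thus contains the vertical planes over two nonparallel bisectors, contradicting irreducibility. $\diamond$

We next count ties in a special arrangement. A *grid* is a closed trapezoid with vertical left and right sides, together with rows and columns. The *rows* are pieces of distinct edges of one diagram that join the left and right sides. The *columns* are pieces of distinct edges of the other diagram that join the bottom and top. No row is parallel to a column.

Every row crosses every column, and both families are linearly ordered. A connected subset of the trapezoid meets a consecutive set of columns. After negating all heights if necessary, the row is at least as high as the column at every crossing.

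Call a semialgebraic set *simple* if the number and degrees of the polynomials describing it are bounded by an absolute constant. This constant will be enlarged a fixed number of times. We use four known facts.

**(F1)** A set defined from simple sets by a first-order formula of bounded length is simple. A simple set has $O(1)$ connected components [3].

**(F2)** Given $m$ simple sets in $\mathbb R^4$, the space can be partitioned into $m^{O(1)}$ simple cells, each contained in or disjoint from each given set [5].

**(F3)** Let $D\ge2$ be fixed and $2\le s<m$. Any $m$ points of $\mathbb R^D$ can be partitioned into classes of sizes in $[s,2s)$, each enclosed in a relatively open simplex, so that every hyperplane crosses $O((m/s)^{1-1/D})$ of the simplices [11]. Here crossing means meeting without containing.

**(F4)** Consider a sequence on $k\ge2$ symbols in which adjacent terms differ and the alternating subsequences on any two symbols have bounded length. Its length is $O(k\log k)$ [15].

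The next property is the central step. We apply (F3) after linearization, as in [1]. The use of a small envelope to control a partition is related to the shallow partitions of [16].

**Property 4**
There are absolute constants $c,\alpha>0$ such that, for all integers $k\ge b\ge3$, the following holds with $m_0$ and $K$ depending only on $k$ and $b$.

Any set $V$ of at least $m_0$ rows of a grid can be divided into at most $kb$ parts, each of size at most $3|V|/(kb)$. The columns can be divided into at most $K$ runs of consecutive columns, and some parts can be marked for each run, so that:

(i) the parts marked for a run contain at most $c\,b^{-\alpha}(\log k)|V|$ rows in total;

(ii) with at most $820kb$ exceptions, each column has ties in fewer than $b$ of the parts that are unmarked for its run.

**Proof:**
*Step 1 (Parts).* Describe a row by $p\in\mathbb R^4$, consisting of the slope and intercept of its line $\ell_p$ and the coordinates of a fixed point defining its height $h_p$. Describe a column in the same way by $q$, with line $\ell_q$ and height $h'_q$. These lines and heights are defined for all $p,q\in\mathbb R^4$.

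Let $\Pi(p,q)$ be the statement that the slopes differ and $h_p>h'_q$ at the common point of the lines. By (F1), it is determined by the signs of $O(1)$ polynomials of bounded degree. Map $p$ to the vector of its monomials up to this degree, in $\mathbb R^D$, and set $\alpha=1/D$. For fixed $q$ the polynomials become affine functions.

Divide $V$, in vertical order, into $k$ bands whose sizes differ by at most one. The *strip* of a band is the closed part of the trapezoid between its first and last row. The strips are convex and disjoint.

Apply (F3) to each band, with $s=\lceil m/b\rceil$ for a band of $m$ rows. The resulting classes are the parts. For large $m_0$ they have the stated size, and each has at least 820 rows. Let $\Delta_P\subset\mathbb R^4$ be the inverse image of the simplex of part $P$. It is simple. For every $q$, the truth value of $\Pi(\cdot,q)$ is constant on $\Delta_P$ for all but $O(b^{1-\alpha})$ parts of each band.

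For a part $P$ whose band has strip $\Sigma$, put
$$U_P=\{(X,z): X\in\Sigma,\text{ and } X\in\ell_p,\ z\ge h_p(X)\text{ for some }p\in\Delta_P\}.$$
Say that $q$ *hits* $P$ if the graph of $h'_q$ over $\ell_q$ meets $U_P$. If $\Pi(\cdot,q)$ is true throughout $\Delta_P$, then $q$ does not hit $P$. If it is false throughout, and $q$ is an actual column, then this column ties with every row of $P$.

Call a column *exceptional* if it ties with every row of some part. By Property 3 there are at most $820kb$ such columns. Every other column hits $O(b^{1-\alpha})$ parts of each band.

*Step 2 (Runs).* By (F1) and (F2), partition the space of parameters $q$ into simple cells, so that all points of one cell hit the same parts. Keep only the cells $\tau$ that contain a nonexceptional column, and put
$$G_\tau=\{(X,z): X\in\ell_q,\ z\le h'_q(X)\text{ for some }q\in\tau\}.$$
Let $W(\tau,P)$ be the projection of $G_\tau\cap U_P$ to the plane. It is a simple subset of the strip belonging to $P$. If it is nonempty, then some $q\in\tau$ hits $P$, so all of them do. Hence:

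(∗) For each $\tau$ and each band, $W(\tau,P)$ is nonempty for only $O(b^{1-\alpha})$ parts $P$ of the band.

Each component of each $W(\tau,P)$ meets a consecutive set of columns. Cut the column order at both ends of every such set. The number of resulting runs is bounded in terms of $k$ and $b$, and all columns of a run meet the same sets $W(\tau,P)$.

*Step 3 (Marks).* Fix a run and one column $J$ in it. Let $\mathcal P(\tau)$ be the set of parts $P$ for which $W(\tau,P)$ meets $J$. As long as some $\mathcal P(\tau)$ contains at least $b$ unmarked parts, select such a $\tau$ and mark all of $\mathcal P(\tau)$. At most $k$ cells are selected.

Suppose a nonexceptional column of the run, with parameter in $\tau$, has a tie in $P$. The crossing point lies in $W(\tau,P)$. This set therefore meets $J$ as well, so $P\in\mathcal P(\tau)$. This proves (ii).

*Step 4 (Number of marks).* Assume that some cell was selected. Over a point $X\in J$, the fibers of the selected sets $G_\tau$ are downward closed subsets of $\mathbb R$, possibly empty. They are therefore nested. Label $X$ with the earliest selected cell whose fiber is largest. This divides $J$ into finitely many maximal intervals of constant label, some of which may be single points.

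Let $\tau$ have been selected before $\tau'$. The set of $X\in J$ at which the fiber of $G_\tau$ contains that of $G_{\tau'}$ is simple. It includes all points labeled $\tau$ and none labeled $\tau'$, so these two labels alternate $O(1)$ times. By (F4) there are $O(k\log k)$ intervals. The strips meet $J$ in $k$ disjoint intervals, so only $O(k\log k)$ pairs consisting of a label interval and a strip intersect.

If $P$ is marked, some $X\in J$ lies in $W(\tau,P)$ for a selected $\tau$. By maximality of the fiber, this remains true when $\tau$ is replaced by the label of $X$. Charge $P$ to the label interval and the strip containing $X$. By (∗), each pair receives $O(b^{1-\alpha})$ charges. Thus $O(kb^{1-\alpha}\log k)$ parts are marked, which proves (i). $\diamond$

We now apply Property 4 at all levels of a tree. Along a path of the tree the numbers of runs only add, while the gains from marking multiply.

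**Property 5**
For every $\varepsilon>0$, a grid with at most $N$ rows and columns in total has $O(N^{1+\varepsilon})$ ties.

**Proof:**
Let $T(N)$ be the largest number of ties in such a grid, over all instances. Fix an integer $a>3/\varepsilon$ and put $\eta=4^{-(a+1)}$. Choose $b\ge3$ so large that $k=b^a$ satisfies $c\,b^{-\alpha}\log k\le\eta$. Constants below may depend on $\varepsilon$.

Divide the rows by Property 4, and continue in each part until fewer than $m_0$ rows remain. All columns are used at every node. Sizes fall by a factor of at least $k$, so the tree has depth at most $L=\lceil\log_kN\rceil$.

For a row $i$ and a column $j$, let $\mu(i,j)$ be the number of parts on the path from the root to $i$ that are marked for the respective run containing $j$. Call $i$ *active* for $j$ if $\mu(i,j)>L/(a+1)$. We distinguish three kinds of ties $(i,j)$.

(i) *Column $j$ is exceptional at some node containing $i$.* A node $V$ accounts for at most $820kb|V|$ such ties. The nodes of one depth are disjoint, so the total is $O(N\log N)$.

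(ii) *The tie is not of the first kind, and $i$ is not active for $j$.* Fix $j$. There are at most $2^{L+1}$ patterns of marked and unmarked steps along a path. An unmarked step leading to such a tie can be chosen in fewer than $b$ ways, and a marked step in at most $kb=b^{a+1}$ ways. The number of these ties on column $j$ is therefore at most
$$m_0\,2^{L+1}b^L(b^{a+1})^{L/(a+1)}\le2m_0b^{3L}=O(N^{3/a}).$$

(iii) *Row $i$ is active for $j$.* Fix $j$. At each node the marked parts hold at most a fraction $\eta$ of the rows, so counting their rows with weight $\eta^{-1}$ at most doubles the total. Induction on the height of the tree gives
$$\sum_i\eta^{-\mu(i,j)}\le2^LN.$$
An active row contributes more than $4^L$ to this sum. Hence at most $2^{-L}N\le N^{1-\kappa}$ rows are active for $j$, where $\kappa=1/\log_2k$.

As $j$ moves through the columns in order, each row changes between active and inactive at most $LK$ times. There are $O(N\log N)$ changes in all. Divide the columns greedily into consecutive groups, each with at most $N^{1-\kappa}$ columns and at most $N^{1-\kappa}$ changes between its first and last column. Each group except the last either has $\lfloor N^{1-\kappa}\rfloor$ columns or, together with the step following it, accounts for more than $N^{1-\kappa}$ changes. So there are $O(N^\kappa\log N)$ groups.

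At most $2N^{1-\kappa}$ rows are active for some column of a given group. These rows and the columns of the group form a grid.

Adding the three contributions,
$$T(N)\le O(N^{1+3/a})+O(N^\kappa\log N)\,T(3N^{1-\kappa}).$$
If $T(N')\le c'N'^{\,1+\varepsilon}$ for smaller arguments, the last term is $c'N^{1+\varepsilon}\cdot O(N^{-\kappa\varepsilon}\log N)$. Beyond a threshold independent of $c'$, this is at most $c'N^{1+\varepsilon}/2$. Since $3/a<\varepsilon$, the induction closes for large enough $c'$. $\diamond$

**Property 6**
For equal weights and every $\varepsilon>0$, a set of $n$ points not all on one circle has $O(n^{1+\varepsilon})$ optimal circles. The constant depends only on $\varepsilon$. For every $n\ge4$, some such set has at least $n-1$ optimal circles.

**Proof:**
We cover the ties by grids, using the hereditary segment tree of Chazelle et al. [6]. Replace each edge by a closed bounded subsegment that has all its ties in its interior. The vertical lines through the endpoints bound $O(n)$ closed elementary slabs. Build a balanced binary tree on them, each node representing the union of its slabs.

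Store a segment at a node if it spans one of the node's elementary slabs but does not span the parent's slab. All segments are stored at the root. Call a stored segment *long* if it spans the node's slab. Each segment is stored at $O(\log n)$ nodes. Given a tie, start at an elementary slab containing the crossing, and take its highest ancestor that is spanned by one of the two segments. Both segments are stored there, and one is long.

At each node, and for each diagram, order the long segments vertically and build a balanced binary tree on this order. Within the slab, a stored segment of the other diagram meets a consecutive set of them. This set is a union of $O(\log n)$ ranges of the second tree, and we assign the segment to these ranges.

A range with one member gives at most one tie per assigned segment. A larger range and its assigned segments form a grid, after clipping to the trapezoid between its first and last member. The ranges and their assigned segments have total size $O(n\log^2n)$. Property 5, applied with $\varepsilon/2$, gives $O(n^{1+\varepsilon})$ ties. The Voronoi vertices add only $O(n)$ centers.

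The lower bound is the familiar argument from symmetry. Take the vertices and the center of a regular $(n-1)$-gon of circumradius 1. The difference between the largest and smallest distance from $X$ to these points equals 1 at the center. Its lower limit as $|X|\to\infty$ is the width of the polygon, which exceeds 1. Hence an optimal circle exists. By Property 1 it is not concentric with the polygon, so its rotations give $n-1$ optimal circles. $\diamond$

### 4.2 Weighted case

The upper bound follows from Property 2 by a standard linearization.

**Property 7**
For arbitrary positive weights, a set of $n$ points not all on one circle has fewer than $2n^2$ optimal circles.

**Proof:**
Write $D_j=D_j(g^*)$ and $\rho_j=g^*/w_j$. Delete every point whose disk contains another of the disks. This changes neither the circles that meet all the disks nor those that meet all their interiors. So $g^*$ and the optimal circles are unchanged.

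An optimal circle encloses the disk of an inner extreme point, and hence does not lie in the interior of any remaining disk. It follows that $|r-\rho_j|\le d(X,A_j)\le r+\rho_j$ for all remaining $j$. With $h=x^2+y^2-r^2$, this reads
$$-2\rho_jr\le h-2X\cdot A_j+|A_j|^2-\rho_j^2\le2\rho_jr.$$

These inequalities define a four-dimensional polyhedron in $(x,y,r,h)$ with at most $2n$ facets. By Property 2, each optimal circle is a vertex of it. One more halfspace makes the polyhedron bounded while keeping its vertices. A four-dimensional polytope with $m$ facets has at most $m(m-3)/2$ vertices [12]. The number of optimal circles is thus at most $(2n+1)(n-1)<2n^2$. $\diamond$

The matching construction is modeled on the product of two polygons, a standard four-dimensional polytope with quadratically many vertices. Here the vertices lie on a product of two hyperbolas, known in anti-de Sitter geometry as the Barbot surface.

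**Property 8**
There is an absolute constant $c_0>0$ such that, for every $\delta>0$ and all $n\ge n_0(\delta)$, some instance with $n$ points, weights in $[1,1+\delta]$ and $g^*>0$ has at least $c_0n^2$ optimal circles.

**Proof:**
We construct disks of nearly equal radii such that many circles meet them all, but none meets all their interiors. It suffices to take $\delta$ small and obtain radii within a factor $1+O(\delta)$. Let $M$ be large and $R=M/\delta$. Limits refer to $M\to\infty$ with $\delta$ fixed.

*Step 1 (Disks and halfplanes).* For a unit vector $u$, put $H(u,e)=\{Z:u\cdot Z\le-R-e\}$. Take the following regions:

(A) the disks of radius $R$ with centers $(0,0)$ and $(\pm\mu,0)$, for the powers $\mu$ of 4 in $[1,2M]$;

(B) the halfplanes $H(u,0)$ with $u=(\pm2\lambda,\,1-\lambda^2)/(1+\lambda^2)$, for the integer powers $\lambda$ of 9 in $[1/(10M),2M]$;

(C) the two halfplanes $H((0,\pm1),1)$.

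A circle $(X,R+z)$ meets $H(u,e)$ if and only if $z-u\cdot X\ge e$. It meets the interior if and only if the inequality is strict.

We claim that no circle with $|X|\le M$ meets the interiors of all these regions. For such a circle, (C) and the central disk give $1+|y|<z<|X|$. Hence $1<|x|\le M$ and $1<z+y<2M$. The other regions give, for all listed $\mu$ and $\lambda$,
$$\mu^2-2|x|\mu+x^2+y^2-z^2>0,\tag{3}$$
$$(z+y)\lambda^2-2|x|\lambda+z-y>0.\tag{4}$$
Some listed $\mu$ lies in $[2|x|/5,\,8|x|/5]$, and (3) then yields $x^2+y^2-z^2>16x^2/25$. Some listed $\lambda$ has $(z+y)\lambda\in[|x|/5,\,9|x|/5]$, and (4), multiplied by $z+y$, yields $z^2-y^2>9x^2/25$. Adding gives $x^2>x^2$, which proves the claim.

*Step 2 (Many circles).* Let $\mu_0$ be a power of 4 in $[M^{1/4},M^{1/3}]$, and $\lambda_0$ a power of 9 in $[M^{1/16},M^{1/8}]$. Define a *special* circle $(X,R+z)$ by
$$x=\frac{5\mu_0}{2},\qquad z+y=\frac{\mu_0}{2\lambda_0},\qquad z-y=\frac{9\lambda_0\mu_0}{2}.$$
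There are $\Omega(\log^2M)$ distinct special circles. Uniformly over them, $|X|+z=O(M^{11/24})$ and $z\pm y\to\infty$. The left sides of (3) and (4) become
$$(\mu-\mu_0)(\mu-4\mu_0)\qquad\text{and}\qquad\frac{\mu_0}{2\lambda_0}(\lambda-\lambda_0)(\lambda-9\lambda_0).\tag{5}$$
These are nonnegative for all listed values, and the first is also nonnegative at $\mu=0$. Moreover, $X$ is within $2R$ of all centers in (A). So every special circle meets every region.

*Step 3 (Nearly equal radii).* Let $\iota$ be the inversion with center $Z_0=(0,-3R)$ and power $8R^2$. We regard infinity as a boundary point of each halfplane. The inversion preserves the circle $\Gamma$ of radius $R$ about the origin. A circle of radius $\rho$ whose center is at distance $l\ne\rho$ from $Z_0$ goes to a circle of radius $8R^2\rho/|l^2-\rho^2|$. A line at distance $l>0$ from $Z_0$ goes to a circle of radius $4R^2/l$.

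It follows that the regions (A), the regions (B) with $\lambda\ge1/\delta$, and $H((0,-1),1)$ go to disks of radius $R(1+O(\delta))$. We keep these disks.

Let $H=H(u,e)$ be any of the other halfplanes. By Step 2 and (5), the special circles satisfy
$$z-u\cdot X-e\to\infty\tag{6}$$
uniformly. The boundary of $H$ is within $4R$ of $Z_0$. So $\iota(H)$ is a disk of radius at least $R$, a halfplane, or the exterior of a disk. In each case it contains a disk $D_H$ of radius $R$ whose boundary passes through $\iota(T)$, where $T=-(R+e)u$. We keep $D_H$.

We check that the images of the special circles meet $D_H$. Since $d(T,Z_0)\ge2R-1$, the center of $D_H$ is within $6R$ of $Z_0$. Hence $\iota(D_H)$ is either $H$ or a disk in $H$, tangent to its boundary at $T$, of radius at least $8R/35$. It therefore contains the disk of radius $R/5$ centered at $Z_H=T-(R/5)u$. For a special circle we have $|X|^2/R\to0$, and so
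$$d(X,Z_H)-(R+z)=R/5-(z-u\cdot X-e)+o(1).$$
By (6), and because $|X|+z=o(R)$, this lies in $[0,R/5]$ for large $M$, as required.

*Step 4 (Excluding the other circles).* For small $\gamma>0$, choose a finite set $Y$ in the ring $\gamma R\le|Z|\le(2-\gamma)R$ such that every point with $|Z|\le2R$ is within $2\gamma R$ of $Y$. Its size need depend only on $\gamma$. Add the disks of radius $R$ centered at the points of $Y$.

A circle $(X',r')$ that meets all the added disks satisfies
$$|X'|+R-2\gamma R\ \le\ r'\ \le\ \max\{0,|X'|-2R\}+R+2\gamma R.$$
This forces $|X'|\le4\gamma R$ and $|r'-R|\le2\gamma R$. Since $\iota(\Gamma)=\Gamma$, continuity and scaling allow us to fix $\gamma$, depending only on $\delta$, so that the image of any such circle is a circle with center within $\delta R=M$ of the origin. By Step 1, no circle meets the interiors of all our disks.

On the other hand, the images of the special circles differ from $\Gamma$ by $o(R)$, and $\Gamma$ passes within $(1-\gamma)R$ of each point of $Y$. For large $M$ these images meet all our disks.

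*Step 5 (The instance).* There are at most $c_1\log M+|Y|$ disks, with $c_1$ absolute. Given a large $n$, take $\log M=n/(2c_1)$. Among concentric disks keep only a smallest one. Bring the number up to $n$ by adding disks with new centers, each containing one of the present disks and only slightly larger. Neither operation changes which circles meet all the disks or all their interiors.

Use the centers as fixed points and the reciprocal radii as weights. Then $g^*=1$, and the images of the special circles are optimal. Their number is $\Omega(\log^2M)=\Omega(n^2)$, with an absolute constant. Rescaling the weights places them in $[1,1+O(\delta)]$. $\diamond$
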